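# A Short Proof of the CATT Rate Theorem in Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the error bound of Lan, Chang, Dillon and Syrgkanis for their doubly robust meta-learner of the Conditional Average Treatment Effect on the Treated (CATT). We give a short, self-contained proof that does not use orthogonal statistical learning theory. For arbitrary nuisance estimates, the plug-in loss is, up to scaling and an additive constant, the squared distance to a shifted CATT. The bound then follows by expanding one square and applying the triangle inequality. The proof covers both convex and well-specified hypothesis spaces. Its bound is at most half the original one and is attained with equality in a simple example. The same argument gives rates for conditional functionals under covariate shift.

## 1. Introduction

Difference-in-Differences (DiD) estimates the effect of an intervention by comparing how outcomes change in a treated group and in a control group. A rich set of covariates $W$ is often needed to make the two groups comparable, while the effect is wanted as a function of only a few of them, $X$. Abadie (2005) approached this problem by propensity weighting and least squares projection, and Sant'Anna and Zhao (2020) gave doubly robust estimators of the average effect on the treated. Lan et al. (2025) proposed a doubly robust loss for the conditional effect that can be minimized by any learning algorithm. Their main result (Theorem 3.6) bounds the mean squared error of the output by its excess risk plus a term involving the product of two nuisance errors.

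Their proof is the only one of this theorem that we know. It first studies the loss at the true nuisances and then compares it with the loss at the estimated nuisances. It concludes by checking the four hypotheses of a theorem of Foster and Syrgkanis (2023), which is itself proved by functional Taylor expansions and Young's inequality. Related bounds are derived in the same framework (e.g., Morzywołek et al., 2023; Lan and Syrgkanis, 2023; Ma et al., 2026). A second line of work controls pseudo-outcome regression through the conditional bias of the pseudo-outcome (Kennedy, 2023; Bonvini and Kennedy, 2022). The closest result there, Proposition 2.1 of Bonvini and Kennedy, treats empirical risk minimization with bounded pseudo-outcomes and unspecified constants, so it does not give the theorem.

In this paper, we prove the theorem without introducing the loss at the true nuisances. We compare the estimated pseudo-outcome directly with the unobserved individual treatment effect. The weight in the pseudo-outcome equals one on every treated unit, whatever the estimated propensity, so the effect splits off exactly. What remains averages to the product of the nuisance errors. Nuisance estimation therefore only shifts the target of a least squares problem, and the triangle inequality bounds the cost of the shift.

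The tools are classical, and our contribution is the shorter route and the sharp bound it gives. The focus on conditional bias comes from the second line of work above. That a squared loss measures the distance to a conditional mean is the bias–variance decomposition; Ge and Díaz (2026), for instance, apply it to pseudo-outcomes at arbitrary nuisances before appealing to Foster and Syrgkanis for rates. We also use, and reprove, the angle inequality for projection onto a convex set (Bauschke and Combettes, 2017, Chapter 3), which is the first-order condition of Foster and Syrgkanis. The whole proof is in Appendices A.1–A.3 and invokes no result from these works.

## 2. Problem Statement

We work in the two-period model of Lan et al. (2025). A unit has covariates $W$, a group indicator $D\in\{0,1\}$, and potential outcomes $Y_t(d)$ for $t,d\in\{0,1\}$. Units with $D=1$ are treated in period $1$, so $Y_1=Y_1(D)$. The observed baseline $Y_0$ may be read as either $Y_0(D)$ or $Y_0(0)$; the proof covers both conventions. Write

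$$\Delta Y=Y_1-Y_0,\qquad \tau=Y_1(1)-Y_1(0).$$

For a subset $X$ of the covariates, the CATT is

$$\theta_0(X)=\mathbb E[\tau\mid D=1,X].$$

The nuisance functions are $\pi_0(W)=\mathbb P(D=1\mid W)$ and $g_0(W)=\mathbb E[\Delta Y\mid D=0,W]$. We put $\gamma(X)=\mathbb P(D=1\mid X)$ and $\rho=\mathbb P(D=1)$, and omit arguments when they are clear. For functions of $X$, let

$$\langle f_1,f_2\rangle=\mathbb E[f_1f_2\mid D=1]=\rho^{-1}\,\mathbb E[\gamma f_1f_2].$$

The associated norm $\|\cdot\|$ is the norm $\|\cdot\|_{D=1}$ of Lan et al.

Expectations are taken over a fresh unit, with all fitted functions held fixed. As is implicit in the original theorem and its proof, the expectations we write are assumed to exist, and $\theta_0$ and all candidate models have finite norm.

### 2.1. Assumptions and Identification

The three assumptions are those of the original theorem.

**Assumption 2.1 (Conditional Parallel Trends).**
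$$\mathbb E[Y_1(0)-Y_0(0)\mid D=1,W]=\mathbb E[Y_1(0)-Y_0(0)\mid D=0,W].$$

**Assumption 2.2 (No Anticipation).** $\mathbb E[Y_0(0)-Y_0(1)\mid D=1,W]=0$.

**Assumption 2.3 (Overlap).** There is a constant $c>0$ with $c\le\pi_0(W)\le 1-c$ almost surely.

Averaging shows that $\gamma$ and $\rho$ also lie in $[c,1-c]$. The first two assumptions enter only through the following fact: once the treatment effect is removed, both groups have the trend $g_0$.

**Proposition 2.4.** *Under Assumptions 2.1–2.3,*
$$\mathbb E[\Delta Y-D\tau\mid D,W]=g_0(W).$$

## 3. Rates for the DR-Learner of the CATT

Let $\hat\pi$ and $\hat g$ be any functions of $W$ with $\hat\pi\ne1$, such as estimates fitted on an auxiliary sample. The pseudo-outcome and the plug-in loss of Lan et al. are

$$\widehat Y=\frac{D-\hat\pi}{1-\hat\pi}\,(\Delta Y-\hat g),\qquad \mathcal L(\theta)=\mathbb E\big[D\,\theta(X)^2-2\widehat Y\theta(X)\big].$$

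Define the *bias* $b$ and the *shift* $u$ by

$$b(X)=\mathbb E\left[(g_0-\hat g)\,\frac{\pi_0-\hat\pi}{1-\hat\pi}\;\middle|\;X\right],\qquad u=\frac b\gamma .$$

We suppose that $\mathbb E[b^2]<\infty$, since otherwise the bounds below are trivial.

**Lemma 3.1 (Shifted Target).** *Under Assumptions 2.1–2.3, $\mathbb E[\widehat Y\mid X]=\gamma\theta_0+b$. Consequently,*

$$\mathcal L(\theta)=\rho\,\|\theta-\theta_0-u\|^2-\rho\,\|\theta_0+u\|^2. \tag{1}$$

The learner is thus fitting $\theta_0+u$ by least squares on the treated population. This leads to the main theorem.

**Theorem 3.2 (CATT Rates).** *Suppose Assumptions 2.1–2.3 hold. Let $\Theta$ be a hypothesis space that is convex or contains $\theta_0$, and let $\theta_*\in\arg\min_{\theta\in\Theta}\|\theta-\theta_0\|$. Let $\hat\theta\in\Theta$ be any estimator that satisfies*

$$\mathcal L(\hat\theta)-\inf_{\theta\in\Theta}\mathcal L(\theta)\le R_{n,\delta}^2 \tag{2}$$

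*with probability at least $1-\delta$. Then, on the same event,*

$$\|\hat\theta-\theta_*\|\le\|u\|+\sqrt{\|u\|^2+R_{n,\delta}^2/\rho}. \tag{3}$$

*In particular,*

$$\|\hat\theta-\theta_*\|^2\;\le\;\frac2\rho R_{n,\delta}^2+\frac4{\rho c}\,\mathbb E[b^2]\;\le\;\frac12\left(\frac4\rho R_{n,\delta}^2+\frac2{\rho^2c^2}\,\mathbb E[b^2]\right). \tag{4}$$

The expression in parentheses is exactly the bound in Theorem 3.6 of Lan et al., so (4) contains that theorem. No boundedness of the outcomes, of $\Theta$, or of $1/(1-\hat\pi)$ is required.

*Remark 3.3 (Comparison of the proofs).* The table shows what replaces each part of the original argument.

| Lan et al. (2025) | This paper |
|---|---|
| Identification (Proposition 2.3) | Proposition 2.4 |
| Moment equation and loss at the true nuisances (Lemma 3.3, Proposition 3.5), comparison of the two losses (Lemma D.1), and comparison of the two pseudo-outcomes (Lemma D.2) | One conditional expectation (Lemma 3.1) |
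| Four conditions on the loss (Assumptions D.3–D.6), a change of norm for $\hat\theta-\theta_*$, and the Foster–Syrgkanis theorem (Theorem D.7) | The angle inequality, one expanded square, and the triangle inequality |

Specializing the Foster–Syrgkanis proof to this quadratic loss would shorten only the last row. The middle row collapses because $\widehat Y$ is compared with $D\tau$ and not with the pseudo-outcome at the true nuisances.

*Remark 3.4 (Sharpness).* Equality can hold in (3) for all values of $\rho\in(0,1)$, $s=\|u\|$ and $R=R_{n,\delta}$. Take no covariates, let all potential outcomes be $0$, and set $\hat\pi=0$ and $\hat g=-s$. Then $\theta_0=0$, $u=s$ and $\mathcal L(\theta)=\rho(\theta^2-2s\theta)$. Let $\hat\theta=s+\sqrt{s^2+R^2/\rho}$ and $\Theta=\{0,\hat\theta\}$. This class contains $\theta_0$, the excess risk of $\hat\theta$ is $R^2$, and (3) is an equality.

*Remark 3.5 (The condition $\hat\theta\in\Theta$).* Lan et al. leave this condition implicit in their statement and use it through their Theorem D.7. Our proof does not need it when $\theta_0\in\Theta$. Otherwise it cannot be dropped from either version of the theorem. Take no covariates, exact nuisances, $Y_1(1)=1$, and all other potential outcomes $0$, so that $b=0$ and $\mathcal L(\theta)=\rho(\theta^2-2\theta)$. For $\Theta=\{0\}$, the point $\hat\theta=2$ has zero excess risk but is at distance $2$ from $\theta_*$.

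## 4. Extension to Conditional Functionals Under Covariate Shift

Building on Chernozhukov et al. (2023), Lan et al. extend their loss to covariate shift. They note that similar rates can be proved there, without stating them. Our argument supplies such rates, because it uses the pseudo-outcome only through the identity $\mathbb E[\widehat Y\mid X]=\gamma\theta_0+b$. This section is not needed for Theorem 3.2.

Let $D=1$ now indicate the target population, and let $D=0$ indicate the source population, in which a label $Y$ is observed. Keep the definitions of $\pi_0$, $\gamma$, $\rho$ and $\|\cdot\|$. For a functional $m(Z;g)$ of the data $Z$, set

$$g_0(W)=\mathbb E[Y\mid D=0,W],\qquad \theta_0(X)=\mathbb E[m(Z;g_0)\mid D=1,X].$$

**Assumption 4.1 (Conditional Riesz Representer).** There is a function $\alpha_0(W)$ such that, for every candidate $g$,
$$\mathbb E[m(Z;g)-m(Z;g_0)\mid D=1,X]=\mathbb E[\alpha_0\,(g-g_0)\mid D=1,X].$$

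**Theorem 4.2 (Rates Under Covariate Shift).** *Suppose Assumptions 2.3 and 4.1 hold. Let $\hat g$ and $\hat a$ be estimates of $g_0$ and $a_0=\pi_0\alpha_0/(1-\pi_0)$. Define $\mathcal L$ and $u$ as in Section 3, using*

$$\widehat Y=D\,m(Z;\hat g)+(1-D)\,\hat a\,(Y-\hat g),\qquad b=\mathbb E[(1-\pi_0)(a_0-\hat a)(\hat g-g_0)\mid X].$$

*If $\Theta$, $\theta_*$ and $\hat\theta$ are as in Theorem 3.2, then (3) and (4) hold on the event (2).*

## Impact Statement

This work simplifies and tightens the analysis of an existing estimator. It does not relax the identifying assumptions on which any causal use of that estimator depends.

## A. Proofs

### A.1. Identification

*Proof of Proposition 2.4.* Since $Y_1=Y_1(0)+D\tau$, Assumption 2.2 gives

$$\mathbb E[\Delta Y-D\tau\mid D,W]=\mathbb E[Y_1(0)-Y_0\mid D,W]=\mathbb E[Y_1(0)-Y_0(0)\mid D,W].$$

By Assumption 2.1, this does not depend on $D$. At $D=0$, the left side is $g_0(W)$. ∎

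### A.2. Losses

*Proof of Lemma 3.1.* The weight $(D-\hat\pi)/(1-\hat\pi)$ equals $1$ when $D=1$, so

$$\widehat Y=D\tau+\frac{D-\hat\pi}{1-\hat\pi}\,(\Delta Y-D\tau-\hat g).$$

Given $X$, the first term has mean $\gamma\theta_0$. In the second term, conditioning on $(D,W)$ replaces $\Delta Y-D\tau$ by $g_0$, by Proposition 2.4. Conditioning on $W$ then replaces $D$ by $\pi_0$, and conditioning on $X$ gives $b$. Hence $\mathbb E[\widehat Y\mid X]=\gamma\theta_0+b=\gamma(\theta_0+u)$, and

$$\mathcal L(\theta)=\mathbb E\big[\gamma\,\{\theta^2-2(\theta_0+u)\theta\}\big]=\rho\,\|\theta-\theta_0-u\|^2-\rho\,\|\theta_0+u\|^2.\qquad∎$$

### A.3. Rates

*Proof of Theorem 3.2.* Work on the event (2), and write $R=R_{n,\delta}$, $h=\hat\theta-\theta_*$ and $v=\theta_*-\theta_0$.

We first check that $\langle h,v\rangle\ge0$. If $\theta_0\in\Theta$, then $\|v\|=0$. If $\Theta$ is convex, then $\theta_*+th\in\Theta$ for $0<t\le1$, so

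$$0\le\|v+th\|^2-\|v\|^2=2t\langle h,v\rangle+t^2\|h\|^2.$$

Dividing by $t$ and letting $t\downarrow0$ gives the claim.

Since $\theta_*\in\Theta$, (2) and (1) yield

$$\frac{R^2}{\rho}\;\ge\;\|h+v-u\|^2-\|v-u\|^2\;=\;\|h-u\|^2-\|u\|^2+2\langle h,v\rangle.$$

Thus $\|h-u\|^2\le\|u\|^2+R^2/\rho$, and (3) follows from $\|h\|\le\|u\|+\|h-u\|$.

Squaring (3) and using $(x+y)^2\le2x^2+2y^2$ gives $\|h\|^2\le 2R^2/\rho+4\|u\|^2$. The two inequalities in (4) now follow, in order, from

$$\rho\|u\|^2=\mathbb E[b^2/\gamma]\le\mathbb E[b^2]/c\qquad\text{and}\qquad \rho c\le(1-c)c\le\tfrac14.\qquad∎$$

### A.4. Covariate Shift

*Proof of Theorem 4.2.* Assumption 4.1 and conditioning on $W$ give

$$\mathbb E[D\,m(Z;\hat g)\mid X]=\gamma\theta_0+\mathbb E[D\alpha_0(\hat g-g_0)\mid X]=\gamma\theta_0+\mathbb E[(1-\pi_0)\,a_0\,(\hat g-g_0)\mid X].$$

The definition of $g_0$ gives

$$\mathbb E[(1-D)\,\hat a\,(Y-\hat g)\mid X]=-\mathbb E[(1-\pi_0)\,\hat a\,(\hat g-g_0)\mid X].$$

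Adding the two shows that $\mathbb E[\widehat Y\mid X]=\gamma\theta_0+b$. The last display of Appendix A.2 and all of Appendix A.3 then apply unchanged. ∎
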